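# Phase Transitions in the Sample Complexity of Adversarially Robust Supervised Sparse Coding

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust generalization bounds for supervised sparse coding assume that the encoder gap exceeds twice the adversarial budget, and conclude that robustness costs few extra samples. We determine what robustness costs when the gap is smaller. Consider dictionaries with $p$ atoms in $\mathbb R^d$ and restricted isometry constant $\eta$ of order $s$, an encoder gap $\tau$, and $\ell_2$ perturbations of size $\nu$. Standard learning takes $\tilde O(dps)$ samples for every $\tau>0$. Robust learning has two thresholds, which we locate up to absolute constants. As $\tau$ falls below $\nu\sqrt{\eta/s}$, the sample complexity of robust empirical risk minimization jumps to $\tilde\Theta(d^2p)$. An improper learner keeps the optimal complexity $\tilde\Theta(dps)$ until $\tau$ reaches $\nu\eta/\sqrt s$. Below that value the optimal complexity is $\tilde\Theta(d^2p)$. We also prove a bound on the robust risk that is uniform over the whole hypothesis class. Its rate, $\sqrt{d^2p/m}$, is tight up to a logarithm, even for Lipschitz losses and bounded weights.

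## 1 Introduction

How many more samples does a classifier need if it must withstand adversarial perturbations? For halfspaces the adversary does not increase the VC dimension (Cullina et al., 2018), while in a Gaussian model it raises the sample complexity polynomially (Schmidt et al., 2018). For models that learn a representation, one would like a measurable property of that representation which decides between these outcomes.

Sulam, Muthukumar and Arora (2020) proposed such a property for supervised sparse coding, where a linear classifier acts on a Lasso code. They used the *encoder gap* $\tau$, which measures how far all but $s$ atoms are from entering the code. When $\tau>2\nu$, their bound on the robust generalization error is $\tilde O(\sqrt{dp/m})$, the rate suggested by counting parameters. Their work leaves open whether the gap is needed for learning or only for the proof, how large it must be, and what holds uniformly over the class.

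We answer these questions. The table gives the sample complexity at constant error.

| Encoder gap | Standard learning | Best robust learner | Robust ERM |
|---|---|---|---|
| $\tau\gtrsim\nu\sqrt{\eta/s}$ | $\tilde O(dps)$ | $\tilde\Theta(dps)$ | $\tilde O(dp(s+\nu^2/\tau^2))$ |
| $\nu\eta/\sqrt s\lesssim\tau\lesssim\nu\sqrt{\eta/s}$ | $\tilde O(dps)$ | $\tilde\Theta(dps)$ | $\tilde\Theta(d^2p)$ |
| $\tau\lesssim\nu\eta/\sqrt s$ | $\tilde O(dps)$ | $\tilde\Theta(d^2p)$ | $\tilde\Theta(d^2p)$ |

A gap proportional to $\nu$ is therefore necessary, but the required value can be far below $2\nu$. For fixed $s$ and $\eta$, shrinking the gap by a constant factor can multiply the sample complexity of every robust learner by nearly $d$. This happens although all clean codes stay sparse and the dictionary stays well conditioned on sparse vectors.

## 2 Preliminaries and Background

Inputs lie in the unit ball of $\mathbb R^d$, labels lie in $\{\pm1\}$, and $\|\cdot\|$ is the Euclidean norm. A dictionary $D\in\mathbb R^{d\times p}$ has unit columns $D_i$, called atoms. A *code* of $x$ is a minimizer of
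$$\tfrac12\|x-Dz\|^2+\lambda\|z\|_1 .$$
The hypothesis $(D,w)$ predicts the sign of $\langle w,z\rangle$ (Mairal et al., 2012).

A vector $z$ is a code exactly when its residual $r=x-Dz$ satisfies
$$|\langle D_i,r\rangle|\le\lambda\ \text{ for all } i,\qquad \langle D_i,r\rangle=\lambda\,\mathrm{sign}(z_i)\ \text{ if } z_i\ne0. \tag{1}$$
For two inputs $x,x'$, this implies
$$(z_i-z_i')\langle D_i,r-r'\rangle\ge0,\qquad \|r-r'\|^2+\|D(z-z')\|^2\le\|x-x'\|^2. \tag{2}$$
In particular, the residual is unique. The *slack* of atom $i$ is $\lambda-|\langle D_i,r\rangle|$, and the atom is *tight* if its slack is zero.

We use three other standard facts.

- The code is unique if the tight atoms are linearly independent. In general, the codes form a polytope whose vertices are supported on independent atoms.
- Every code satisfies $\|z\|_1\le\|x\|^2/(2\lambda)$.
- Limits of codes are codes. Hence the residual is continuous in $(D,x)$, and so are the codes at any point where the code is unique.

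**Adversarial Learning.** The robust margin $\rho_\nu(x,y)$ is the minimum of $y\langle w,z\rangle$ over all $\|v\|\le\nu$ and all codes $z$ of $x+v$. With this convention, our results hold for any Lasso solver. The robust error of a classifier is the probability that it mislabels some point within distance $\nu$ of a random example.

**Main Assumptions.** Let $\mathcal D$ be the set of dictionaries with the restricted isometry property (RIP)
$$\big|\|Dz\|^2-\|z\|^2\big|\le\eta\|z\|^2\quad\text{whenever }\|z\|_0\le s,$$
where $s\ge2$ and $0<\eta<1$. The encoder gap $\tau_s(x)$ is the $(s+1)$-th smallest slack at $x$. Fix $0<\tau\le\lambda$ and $\nu>0$. Let $\mathcal P$ contain every distribution for which some $(D,w)$ with $D\in\mathcal D$ satisfies, almost surely,
$$\tau_s(x)\ge\tau\quad\text{and}\quad\rho_\nu(x,y)>0. \tag{3}$$

A *robust ERM* is any rule that returns such a pair $(D,w)$ satisfying (3) on the training sample. We compare three sample sizes, each the least that guarantees expected error at most $\epsilon$ on all of $\mathcal P$:

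- $m_{\rm std}$ is for standard error and the best learner.
- $m_{\rm rob}$ is for robust error and the best learner, which may output any classifier.
- $m_{\rm erm}$ is for robust error and all robust ERMs.

The upper bounds need nothing further. The lower bounds assume, for a large absolute constant $C_0$,
$$s\ge16,\qquad C_0\,s\eta^{-2}\log p\le d\le p,\qquad \lambda\le\tfrac1{10}\sqrt{\eta/s},\qquad \nu,\tau\le\lambda/2. \tag{4}$$
The lower bound on $d$ is the usual condition under which random dictionaries have the RIP. The condition on $\lambda$ is necessary up to a constant. Indeed, if $\lambda\ge4\sqrt{\eta/s}$ and $\nu\le1$, then Lemma A.2, applied at the origin with radius 2, leaves only $O(s/\eta)$ tight atoms at every perturbed input.

## 3 Prior Work

Mehta and Gray (2013) introduced the encoder gap and proved generalization bounds without an adversary. Sulam et al. (2020) obtained the robust bound described above, and Muthukumar and Sulam (2023) extended the approach to sparse local Lipschitz predictors. These are upper bounds, based on preserving a fixed set of inactive atoms. Our upper bounds allow the adversary to choose which atoms enter the code. We know of no earlier lower bound in terms of the gap.

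Montasser et al. (2019) constructed classes for which robust learning must be improper. They also introduced the robust shattering argument that we use. Bhattacharjee et al. (2021) separated robust from standard linear classification on well-separated data. Montasser (2026) and Hanneke and Shaeiri (2026) showed that robust sample complexity is at most linear in the VC dimension. Our constructions show that the VC dimension here is $\tilde\Theta(d^2p)$. Their theorems thus match the bottom row of the table for the best learner, but do not capture the benefit of a gap on the data.

Our proofs borrow several ideas. The upper bounds count polynomial sign conditions (Goldberg and Jerrum, 1995). The lower bounds use bit extraction (Bartlett et al., 1998, 2019). The first construction is related to exponentially long solution paths (Gärtner et al., 2012; Mairal and Yu, 2012), and uses the scale separation by which symmetric networks simulate feedforward ones (see Orponen, 1996). The second uses Yarotsky's (2017) expansion of the square and its linear relaxation (Beach et al., 2022). VC dimension far above the parameter count also occurs for polytopes with few vertices (Kupavskii, 2020; Kalmanovich and Kontorovich, 2026).

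## 4 Sample complexity of robust learning

The following is our main result.

**Theorem 4.1.** *There are absolute constants $c,C>0$ for which the following holds. Let $0<\epsilon\le1/4$ and $\Lambda=\log p\cdot\log(1/\epsilon)$. Assume (4) in the lower bounds.*

*(a) For every $\tau$,*
$$m_{\rm std}\le C\,dps\,\Lambda/\epsilon,\qquad c\,dps/\epsilon\le m_{\rm rob}\le m_{\rm erm}\le C\,d^2p\,\Lambda/\epsilon .$$

*(b) For the best robust learner,*
$$\tau\ge\frac{800\,\nu\eta}{\sqrt s}\ \Rightarrow\ m_{\rm rob}\le \frac{C\,dps\,\Lambda}\epsilon,\qquad\quad \tau\le\frac{\nu\eta}{200\sqrt s}\ \Rightarrow\ m_{\rm rob}\ge \frac{c\,d^2p}\epsilon .$$

*(c) For robust ERM,*
$$\tau\ge2\nu\sqrt{\frac\eta s}\ \Rightarrow\ m_{\rm erm}\le \frac{C\,dp\,(s+\nu^2/\tau^2)\Lambda}\epsilon,\qquad\quad \tau\le\frac\nu{10}\sqrt{\frac\eta s}\ \Rightarrow\ m_{\rm erm}\ge \frac{c\,d^2p}\epsilon .$$

In the upper bound of (c) we have $\nu^2/\tau^2\le s/(4\eta)$. The two thresholds differ by a factor of order $\sqrt\eta$, so the middle phase widens as dictionaries become more incoherent. We have not optimized the constants.

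The upper bounds depend on how many constraints determine an attack. Roughly, an attack is *$k$-simple* if its code has at most $k$ nonzeros and it is the least-norm solution of at most $k$ equations taken from the optimality and margin conditions. Appendix A gives the definition, and shows that having such an attack is an event of VC dimension $O(dpk\log p)$.

Above the first threshold, every vulnerable example has a simple attack. In the middle phase this is false. It remains true for the attacks that matter to an improper learner, namely those that bring two classes into conflict.

**Lemma 4.2 (Conflicts have simple attacks).** *Let $D\in\mathcal D$, $\eta\le10^{-3}$ and $\tau\ge800\nu\eta/\sqrt s$. Suppose that $x^+$ and $x^-$ have gap at least $\tau$ and that $\|x^+-x^-\|\le2\nu$. Then, for every $w$, one of $(x^+,+1)$ and $(x^-,-1)$ has a $7s$-simple attack.*

Below the second threshold, order $d$ atoms can be nearly tight halfway between two sparsely coded inputs. These atoms can act as a network of depth order $d$, which reads that many bits from each of order $dp$ dictionary entries.

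**Lemma 4.3 (Robust shattering).** *Assume (4). There are a unit vector $e$ and points $x_1,\dots,x_N$, with $N\ge c\,dps$, that have the following property. For every $y\in\{\pm1\}^N$, the inputs $x_\iota+y_\iota\nu e$ lie in the unit ball, and some $(D,w)$ with $D\in\mathcal D$ satisfies (3) on all the examples $(x_\iota+y_\iota\nu e,\,y_\iota)$. If $\tau\le\nu\eta/(200\sqrt s)$, one can take $N\ge c\,d^2p$.*

Appendix A proves Lemma 4.2 and all the upper bounds. Appendix B proves Lemma 4.3 and the lower bounds on $m_{\rm rob}$. The lower bound on $m_{\rm erm}$ comes from the construction of the next section.

## 5 Uniform generalization bound for robust risk

We now allow arbitrary distributions and real-valued losses. Let $\psi:\mathbb R\to[0,1]$ be continuous and nonincreasing. Write $\tilde R$ for the expectation of $\psi(\rho_\nu(x,y))$, and $\tilde R_S$ for its average over $m$ independent examples. The ramp loss is $\psi(u)=\min\{1,(1-u)_+\}$.

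**Theorem 5.1.**

*(a) With probability at least $1-\delta$, every pair $(D,w)$ satisfies*
$$|\tilde R-\tilde R_S|\le C\sqrt{\frac{d^2p\log p+\log(1/\delta)}{m}} .$$
*No RIP, gap or bound on $w$ is required.*

*(b) Let $\tau\ge2\nu\sqrt{\eta/s}$. For hypotheses with $D\in\mathcal D$ and gap at least $\tau$ on the sample, (a) holds with $dp(s+\nu^2/\tau^2)$ in place of $d^2p$.*

*(c) Assume (4) and $\tau\le\frac\nu{10}\sqrt{\eta/s}$, and let $\psi$ be the ramp loss. There is a distribution for which*
$$\mathbb E\sup\,(\tilde R-\tilde R_S)\ge c\min\Big\{1,\sqrt{d^2p/m}\Big\}.$$
*Here the supremum ranges over hypotheses with $D\in\mathcal D$ and $\|w\|\le105s/(\eta\nu)$ that have gap at least $\tau$ and zero unperturbed loss on the whole support.*

For Lipschitz losses, bounded weights and $\tau>2\nu$, the bound of Sulam et al. has a better dependence on $s$ than (b). Part (c) shows that their rate $\sqrt{dp/m}$ cannot extend below the first threshold, even within that setting. It follows from the next lemma.

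**Lemma 5.2 (Shattering by the robust margin).** *Under the assumptions of Theorem 5.1(c), there are $N\ge c\,d^2p$ inputs with the following property. For every subset $Q$ of them, some $(D,w)$ with $D\in\mathcal D$ and $\|w\|\le105s/(\eta\nu)$ satisfies*

- *$\tau_s(x)\ge\tau$ and $\rho_0(x,+1)\ge1$ on all $N$ inputs;*
- *$\rho_\nu(x,+1)\ge1$ on $Q$, and $\rho_\nu(x,+1)\le-1$ outside $Q$.*

The clean codes in this lemma have only four nonzeros. The complexity comes from the adversary, who succeeds exactly when a linear program hidden in the inactive atoms is feasible. The proof is in Appendix C.

## 6 Conclusion

The encoder gap determines the statistical cost of robustness in supervised sparse coding. Generalization of all fitted hypotheses requires a gap of order $\nu\sqrt{\eta/s}$, while the best learner needs only order $\nu\eta/\sqrt s$. Below the relevant threshold, the sample complexity exceeds the parameter count by a factor of order $d$.

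The results have limits. The improper learner is not claimed to be efficient, and the ERM lower bound concerns the worst empirical minimizer. Lemma 4.3 uses balls that touch, so it does not constrain learners evaluated at a smaller radius. Finally, both constructions use high-precision dictionary entries, as any lower bound this far above the parameter count must. The sample complexity under a relaxed radius or bounded precision is left open.

## References

- Bartlett, Harvey, Liaw, Mehrabian (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*.
- Bartlett, Maiorov, Meir (1998). Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*.
- Beach, Hildebrand, Huchette (2022). Compact mixed-integer programming formulations in quadratic optimization. *J. Global Optimization*.
- Bhattacharjee, Jha, Chaudhuri (2021). Sample complexity of robust linear classification on separated data. *ICML*.
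- Cullina, Bhagoji, Mittal (2018). PAC-learning in the presence of evasion adversaries. *NeurIPS*.
- Gärtner, Jaggi, Maria (2012). An exponential lower bound on the complexity of regularization paths. *J. Computational Geometry*.
- Goldberg, Jerrum (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*.
- Hanneke, Shaeiri (2026). Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260.
- Kalmanovich, Kontorovich (2026). The VC-dimension of vertex-bounded polytopes. arXiv:2612.18511.
- Kupavskii (2020). The VC-dimension of $k$-vertex $d$-polytopes. *Combinatorica*.
- Mairal, Bach, Ponce (2012). Task-driven dictionary learning. *IEEE TPAMI*.
- Mairal, Yu (2012). Complexity analysis of the Lasso regularization path. *ICML*.
- Mehta, Gray (2013). Sparsity-based generalization bounds for predictive sparse coding. *ICML*. See also arXiv:1202.4050.
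- Montasser (2026). Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514.
- Montasser, Hanneke, Srebro (2019). VC classes are adversarially robustly learnable, but only improperly. *COLT*.
- Muthukumar, Sulam (2023). Adversarial robustness of sparse local Lipschitz predictors. *SIAM J. Mathematics of Data Science*.
- Orponen (1996). The computational power of discrete Hopfield nets with hidden units. *Neural Computation*.
- Schmidt, Santurkar, Tsipras, Talwar, Mądry (2018). Adversarially robust generalization requires more data. *NeurIPS*.
- Sulam, Muthukumar, Arora (2020). Adversarial robustness of supervised sparse coding. *NeurIPS*.
- Tramèr (2022). Detecting adversarial examples is (nearly) as hard as classifying them. *ICML*.
- Vershynin (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*.
- Wendel (1962). A problem in geometric probability. *Mathematica Scandinavica*.
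- Yarotsky (2017). Error bounds for approximations with deep ReLU networks. *Neural Networks*.

---

# Supplementary Material

## A Upper Bounds

### A.1 Simple attacks

Fix $(D,w)$, an example $(x,y)$ and a level $\zeta\in\mathbb R$. For a set $S$ of linearly independent atoms and signs $\sigma\in\{\pm1\}^S$, let $z(v)$ be supported on $S$, with
$$z_S(v)=(D_S^TD_S)^{-1}\big(D_S^T(x+v)-\lambda\sigma\big),\qquad r(v)=x+v-Dz(v).$$
Consider four groups of linear constraints on $v$:

- *sign:* $\sigma_iz_i(v)\ge0$ for $i\in S$;
- *margin:* $y\langle w,z(v)\rangle\le\zeta$;
- *residual:* $\pm\langle D_i,r(v)\rangle\le\lambda$ for $i\in[p]$;
- *tightened:* $\pm\langle D_i,r(v)\rangle\le\lambda-\tau/2$ for $i\in[p]$.

By (1), the sign and residual constraints make $z(v)$ a code of $x+v$.

A vector $v$ with $\|v\|\le\nu$ is a **$k$-simple attack at level $\zeta$** if two conditions hold for some $(S,\sigma)$ with $|S|\le k$. First, $v$ satisfies the first three groups. Second, $v$ is the least-norm solution of at most $k$ linearly independent constraints, taken from any of the four groups and imposed as equalities. The level is zero unless stated otherwise.

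Such an attack implies $\rho_\nu(x,y)\le\zeta$. To produce simple attacks, we use that the least-norm point of a polyhedron is the least-norm solution of a maximal independent set of its active constraints.

**Lemma A.1.** *As $(D,w,\zeta)$ varies, the sets of examples that have a $k$-simple attack at level $\zeta$ have VC dimension $O(dpk\log p)$. The sets $\{\tau_s<\tau\}$ have VC dimension $O(dps\log p)$. The unions $\mathcal B_{k,\zeta}$ of these two sets have VC dimension $O(dp(k+s)\log p)$.*

*Proof.* Goldberg and Jerrum (1995, Theorem 2.2) prove the following. If membership is a Boolean formula in $M$ distinct polynomial inequalities of degree at most $\Delta$, with $W$ real parameters, then the VC dimension is at most $2W\log_2(8e\Delta M)$. Here $W=dp+p+1$.

There are $p^{O(k)}$ choices of $(S,\sigma)$ and of at most $k$ constraints. After multiplication by $\det(D_S^TD_S)$, the constraints have polynomial coefficients of degree $O(k)$. Write the chosen equalities as $Av=b$, so that the candidate attack is $A^T(AA^T)^{-1}b$. Nonvanishing of the two determinants, feasibility of the candidate and its norm bound are $O(p)$ polynomial conditions of degree $O(k^2)$. This gives the first claim.

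Next, $\tau_s(x)\ge\tau$ holds exactly when, for some $(S,\sigma)$ with $|S|\le s$, the point $v=0$ satisfies the sign and residual constraints and at most $s$ indices have $|\langle D_i,r(0)\rangle|>\lambda-\tau$. This uses $p^{O(s)}$ polynomials of degree $O(s)$. The other two claims follow. ∎

### A.2 Counting tight atoms

Let $D\in\mathcal D$ and $E=D^TD-I$. If $u$ has $k\ge s$ nonzeros, then
$$|u^TEu|\le\eta\,\frac{k-1}{s-1}\|u\|^2. \tag{5}$$
To see this, restrict $u$ to a random $s$-subset of its support. Since $E$ has zero diagonal, the quadratic form is multiplied in expectation by $\frac{s(s-1)}{k(k-1)}$. The squared norm is multiplied by $s/k$, and the RIP gives (5).

**Lemma A.2.** *Let $D\in\mathcal D$, $\tau_s(x)\ge\tau\ge2\nu\sqrt{\eta/s}$ and $\|v\|\le\nu$. Then at most $k_0=2s+\lfloor2\nu^2/\tau^2\rfloor$ atoms are tight at $x+v$.*

*Proof.* We argue as in the Johnson bound. Suppose that $k\ge s$ atoms have slack at least $\tau$ at $x$ and are tight at $x+v$. Let $r,r'$ be the two residuals, and let $\sigma$ record the signs of $\langle D_i,r'\rangle$ on these atoms. By (2) and (5),
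$$k^2\tau^2\le\langle D\sigma,r'-r\rangle^2\le\nu^2k\,(1+2\eta k/s)\le\nu^2k+k^2\tau^2/2 .$$
Hence $k\le2\nu^2/\tau^2$. At most $s$ other atoms have slack below $\tau$ at $x$. ∎

**Corollary A.3.** *For any dictionary, $\rho_\nu(x,y)\le\zeta$ implies a $d$-simple attack at level $\zeta$. Under the assumptions of Lemma A.2 on $D$ and $x$, it implies a $(2k_0+1)$-simple one.*

*Proof.* Take a perturbation that attains the robust margin, and a minimizing vertex of its polytope of codes. Let $(S,\sigma)$ be the support and signs of that vertex, so that $|S|\le d$. The least-norm solution $v$ of the first three groups has $\|v\|\le\nu$, and at most $d$ constraints are independent.

Under Lemma A.2, at most $k_0$ sign constraints and $k_0$ residual constraints are active at $v$, besides the margin constraint. ∎

### A.3 Proof of Lemma 4.2

Put $|u|_*=\|u\|+\|u\|_1/\sqrt s$. Split $u$ into blocks of $s$ coordinates in decreasing order of magnitude. The norms of the blocks sum to at most $|u|_*$. By (5), principal submatrices of $E$ of size at most $2s$ have norm at most $3\eta$. Therefore
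$$|\langle u,Eu'\rangle|\le3\eta\,|u|_*|u'|_*\qquad\text{for all }u,u'. \tag{6}$$

**Lemma A.4.** *Let $D\in\mathcal D$, $\eta\le10^{-3}$, $\theta\ge200\nu\eta/\sqrt s$ and $|U|\le3s$. Let $h=b+a$, with $b$ supported on $U$ and $a$ supported outside $U$. Suppose that*
$$\|Dh\|\le\nu,\qquad\theta\|a\|_1\le\nu^2,\qquad \mathrm{sign}(a_i)\langle D_i,Dh\rangle\le-\theta\ \text{ whenever }a_i\neq0 .$$
*Then fewer than $s$ indices outside $U$ satisfy $|\langle D_i,Dh\rangle|\ge\theta$.*

*Proof.* Write $H=|h|_*$ and $L=\|a\|_1/\sqrt s$. We have $|b|_*\le3\|b\|$, and by (6),
$$H\le3\|h\|+L,\qquad\|h\|\le\sqrt{\nu^2+3\eta H^2}\le\nu+0.06H. \tag{7}$$
Thus $H\le4\nu+2L$. The hypotheses give $\eta L\le\nu/200$, so $\eta H\le0.014\nu$.

By (6), $\|Db\|\le1.02\|b\|$, and
$$\|b\|^2=\langle Db,Dh\rangle-\langle b,Eh\rangle\le(1.02\nu+9\eta H)\|b\|.$$
Hence $\|b\|\le2\nu$ and $|b|_*\le6\nu$. Summing the sign condition with weights $|a_i|$ gives
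$$200\nu\eta L\le\theta\|a\|_1\le-\langle Da,Dh\rangle\le-\langle a,Eb\rangle\le18\nu\eta(\|a\|+L).$$
So $L\le\|a\|\le\|h\|$, and (7) now gives $H\le6\nu$.

Suppose that $s$ indices outside $U$ satisfy $\sigma_i\langle D_i,Dh\rangle\ge\theta$ for some signs $\sigma_i$. Extend $\sigma$ by zeros. The sign condition gives $\langle\sigma,h\rangle\le0$, so
$$s\theta\le\langle\sigma,h\rangle+\langle\sigma,Eh\rangle\le3\eta\cdot2\sqrt s\cdot6\nu .$$
This contradicts the lower bound on $\theta$. ∎

*Proof of Lemma 4.2.* We apply Lemma A.4 twice, with $\theta=\tau/4$.

**The midpoint has a gap.** Let $x^\circ=(x^++x^-)/2$. Denote the codes and residuals by $z^\pm,z^\circ$ and $r^\pm,r^\circ$. Let $U$ consist of the atoms with slack below $\tau$ at $x^+$ or $x^-$, so that $|U|\le2s$. Set $h=(z^++z^-)/2-z^\circ$. Then
$$Dh=r^\circ-(r^++r^-)/2,$$
which has norm at most $\nu$ by (2).

Outside $U$ we have $h_i=-z_i^\circ$, and (1) gives the sign condition. Both parts of (2) give
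$$\tau\|h_{U^c}\|_1\le\langle D(z^\circ-z^+),r^\circ-r^+\rangle\le\nu^2 .$$
By Lemma A.4, there is a set $U^\circ\supseteq U$ of size at most $3s$ outside which every slack at $x^\circ$ is at least $3\tau/4$.

**A nearby attack is simple.** Choose $y$ with $y\langle w,z^\circ\rangle\le0$, and write $x,z,r$ for $x^y,z^y,r^y$. Let $(S,\sigma)$ be the support and signs of $z^\circ$. Since $S\subseteq U^\circ$, these atoms are independent by (5).

Let $v$ be the least-norm solution of the sign constraints, the margin constraint, the residual constraints on $U^\circ$, and the tightened constraints outside $U^\circ$. The vector $v^\circ=x^\circ-x$ is feasible. By convexity, $\|v\|^2+\|v-v^\circ\|^2\le\|v^\circ\|^2\le\nu^2$. Also, $v$ satisfies all residual constraints, so $z'=z(v)$ is a code of $x+v$, with residual $r'=r(v)$.

Keep $z'$ fixed. Then $r'$ minimizes $\|Dz'+r''-x\|$ over all $r''$ that satisfy $D_S^Tr''=\lambda\sigma$ and the same bounds on $|\langle D_i,r''\rangle|$. Hence $v=-D\pi$ for a vector $\pi$ of Lagrange multipliers. For $i\notin S$, a nonzero $\pi_i$ requires an active constraint and has the sign of $\langle D_i,r'\rangle$.

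Set $h=z-z'-\pi$. Then $Dh=r'-r$ has norm at most $\nu$, and $h_i=-\pi_i$ outside $U^\circ$. Every active tightened constraint satisfies
$$\mathrm{sign}\langle D_i,r'\rangle\cdot\langle D_i,Dh\rangle\ge\tau/2, \tag{8}$$
which gives the sign condition.

For the $\ell_1$ condition, consider the terms $\pi_i\langle D_i,r'-r^\circ\rangle$. They vanish on $S$, are nonnegative on $U^\circ\setminus S$, and are at least $\theta|\pi_i|$ elsewhere. Therefore
$$\theta\sum_{i\notin U^\circ}|\pi_i|\le-\langle v,r'-r^\circ\rangle\le\|v\|\,\|v-v^\circ\|\le\nu^2 .$$
Lemma A.4 and (8) show that fewer than $s$ tightened constraints are active. At most $3s+3s+1$ other constraints are active, so $v$ is $7s$-simple. ∎

### A.4 Proof of the upper bounds

We use two classical facts about a family of sets of VC dimension $V$.

1. With $O(V\log(1/\epsilon)/\epsilon)$ samples, except with probability $\epsilon/2$, every member that misses the sample has probability at most $\epsilon/2$.
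2. With probability $1-\delta$, empirical and true probabilities differ uniformly by $O(\sqrt{(V+\log(1/\delta))/m})$.

**Theorem 4.1.** Run any robust ERM. The sets $\mathcal B_{k,0}$ of its output miss the sample, so fact 1 and Lemma A.1 apply.

- The set $\mathcal B_{s,0}$ contains all standard errors, since $v=0$ solves the empty system. This bounds $m_{\rm std}$.
- By Corollary A.3, every robust error has a $d$-simple attack. This bounds $m_{\rm erm}$ in (a).
- Under the condition in (c), every robust error lies in $\mathcal B_{2k_0+1,0}$. This proves the upper bound in (c).

For (b), suppose first that $\eta>10^{-3}$. Then $\tau\ge800\nu\eta/\sqrt s$ implies both $\tau\ge2\nu\sqrt{\eta/s}$ and $\nu^2/\tau^2\le2s$, so (c) suffices.

Otherwise, call an example *good* if it lies outside $\mathcal B_{7s,0}$. By Lemma 4.2, good examples with opposite labels are more than $2\nu$ apart. Give every point within distance $\nu$ of a good example the label of that example, and label all other points $+1$. (Tramèr, 2022, uses this kind of decoding to turn detectors into classifiers.) The classifier is well defined and robustly correct on every good example. Fact 1 proves the upper bound in (b).

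**Theorem 5.1(a,b).** Each superlevel set of $\psi\circ\rho_\nu$ is empty, is everything, or has the form $\{\rho_\nu\le\zeta\}$. By integration over levels, it suffices to bound the deviations of these sets.

By Corollary A.3, $\{\rho_\nu\le\zeta\}$ is the set of examples with a $d$-simple attack at level $\zeta$. Fact 2 gives (a). Under the assumption of (b),
$$\{\rho_\nu\le\zeta\}\subseteq\mathcal B_{2k_0+1,\zeta}\subseteq\{\rho_\nu\le\zeta\}\cup\{\tau_s<\tau\}.$$
Apply fact 2 to the sets $\mathcal B_{2k_0+1,\zeta}$ and to the sets $\{\tau_s<\tau\}$, which miss the sample for the hypotheses in question. This gives (b). ∎

## B Lower Bound for Every Learner

### B.1 Ingredients

In this appendix and the next, assume (4) and put $n=\lfloor d/20\rfloor$ and $J=\lfloor p/10\rfloor$.

Fix unit vectors $g_1,\dots,g_p\in\mathbb R^n$ that have RIP constant at most $\eta/2$ of order $s$, and whose first $2n$ members positively span $\mathbb R^n$. Such vectors exist. Independent uniform unit vectors have the first property with probability above $1/2$ when $n\ge Cs\eta^{-2}\log p$ (Vershynin, 2012, Theorem 5.65). They have the second with probability exactly $1/2$ (Wendel, 1962). Note that $|\langle g_j,g_{j'}\rangle|<1/2$ for $j\ne j'$.

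The tent map $\phi(u)=1-2|u|$ sends each of $(-1,0)$ and $(0,1)$ onto $(-1,1)$. Hence every finite sequence of strict signs occurs along some orbit.

Both constructions involve finitely many labelings and inputs. All small constants can therefore be chosen uniformly, and the inputs do not depend on the labeling. The constants hidden in $O(\cdot)$ may depend on all parameters fixed earlier.

**Lemma B.1.** *For every $k$, there are a symmetric $k\times k$ matrix $K$ with unit diagonal, arbitrarily close to $I$, and vectors $b^0,b^1$ with the following property. For every $S\subseteq[k]$, there are $\alpha_S>0$ and $z^S\in\mathbb R^k$ such that*

- *$z^S$ is positive on $S$ and zero elsewhere;*
- *$b^0+\alpha_Sb^1-Kz^S$ is zero on $S$ and negative elsewhere.*

*Proof.* Let $u_1=\alpha-1$ with $\alpha\in(0,2)$, let $u_{i+1}=\phi(u_i)$, and let $z_i=(u_i)_+$. Then $u_{i+1}=1+2u_i-4z_i$. Unrolling gives $u=\bar b^0+\alpha\bar b^1+Lz$, with $L$ strictly lower triangular. Choose $\alpha_S$ so that $u$ is positive on $S$ and negative elsewhere. Since $\bar b^0+\alpha_S\bar b^1-(I-L)z=u-z$, both conclusions hold for the matrix $I-L$.

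To make the matrix symmetric, let $\Sigma=\mathrm{diag}(\theta,\dots,\theta^k)$ and
$$K=I-\Sigma L\Sigma^{-1}-\Sigma^{-1}L^T\Sigma .$$
As $\theta\to0$, we have $K\to I$ and $\Sigma^{-1}K\Sigma\to I-L$. All principal submatrices of $I-L$ are invertible, and the required inequalities are strict. So the conclusions persist for $\Sigma^{-1}K\Sigma$ when $\theta$ is small. Multiplying the solutions and the vectors $\bar b^0,\bar b^1$ by $\Sigma$ proves the lemma. ∎

### B.2 Proof of Lemma 4.3

Take $k=n$ if $\tau\le\nu\eta/(200\sqrt s)$, and $k=\lfloor s/2\rfloor$ otherwise. The points are indexed by $(j,l,i)\in[J]\times[n]\times[k]$, so $N=Jnk$ has the required size. Given the labels, write $S_{jl}=\{i:y_{jli}=+1\}$. Set
$$q=\lfloor s/8\rfloor,\quad t=\frac\eta{20\sqrt s},\quad\mu=\frac\eta{4s},\quad\kappa^2=1-t^2-\mu,\quad h=\frac{3\nu}{4\sqrt{2q}} .$$
We choose the remaining parameters in this order: $\gamma<1$ close to 1, then $K$ from Lemma B.1 close to $I$, then small positive $\xi$, $\epsilon_1$, $\epsilon_2$ and $\omega$. Put $M=\kappa K^{1/2}$, and let $f_i$ denote standard basis vectors.

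**The dictionary.** We use the following orthogonal blocks, whose dimensions sum to at most $d$:

- a driver block $\mathbb R^{2q}$;
- a line spanned by a unit vector $e_1$;
- a gate block $\mathbb R^k$;
- three table blocks, each of the form $\mathbb R^n\oplus\mathbb R^{n+1}$.

The *drivers* $A_1,\dots,A_{2q}$ are an orthonormal basis of their block. Define
$$e_0=\frac1{\sqrt{2q}}\sum_aA_a,\qquad e=\frac1{\sqrt{2q}}\Big(\sum_{a\le q}A_a-\sum_{a>q}A_a\Big).$$
The *gates* and the *table atoms* are
$$C_i=te_0+\sqrt\mu\,e_1+Mf_i,\qquad T_{cj}=(\gamma g_j,\,a_{cj})^{(c)}+u_c\quad(c\in[3],\ j\in[J]).$$
The superscript places a vector in table block $c$. The vectors $u_c$ lie in the gate block:
$$u_1=-\xi M^{-1}b^1,\qquad u_2=-\xi M^{-1}\mathbf 1,\qquad u_3=0 .$$
Take $\xi$ small enough that $\|u_c\|^2<1-\gamma^2$. The first $n$ coordinates of $a_{cj}$ store the labels and will be $O(\epsilon_1)$. Its last coordinate gives $T_{cj}$ unit norm. To reach $p$ atoms, add further atoms $T_{1j}$ that store zeros.

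Consider the limit $\gamma=1$, $K=I$. The tables are then orthogonal to each other and to the other atoms. Driver–gate correlations equal $t/\sqrt{2q}$, and gate–gate correlations equal $t^2+\mu$. The RIP constant is therefore at most
$$\max\{\eta/2,\ t\sqrt s+s(t^2+\mu)\}=\eta/2 .$$
So $D\in\mathcal D$ when $\gamma$ and $K$ are close enough to this limit.

**Storing the labels.** Define $\beta$ by $t\lambda\sqrt{2q}+\sqrt\mu\,\beta=\lambda$, and put
$$x_{jl}=(\lambda+h)\sum_aA_a+\beta e_1+\epsilon_1M^{-1}(b^0-\mathbf 1)+\sum_{c=1}^3(\lambda g_j/\gamma,\ \lambda f_l)^{(c)},$$
$$x_{jli}=x_{jl}+\epsilon_2M^{-1}f_i .$$
By (4), the driver part has norm at most $0.07$, the table part has norm at most $0.08$, and $|\beta|\le0.2$. Hence the points $x_{jli}\pm\nu e$ lie in the unit ball.

For a coefficient vector $z$, let $z_C$ be its gate part and $Z=\mathbf 1^Tz_C$. With $S=S_{jl}$, we prescribe the following code at $x_{jl}$:
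$$z_C=\frac{\epsilon_1z^S}{\kappa^2},\quad z_{A_a}=h-\frac{tZ}{\sqrt{2q}},\quad z_{T_{1j}}=\frac{\epsilon_1\alpha_S}\xi,\quad z_{T_{2j}}=\frac{\epsilon_1+\mu Z}\xi,\quad z_{T_{3j}}=Z+\frac{\epsilon_2}{2k}.$$
All other coefficients are zero. The driver coefficients and the three table coefficients are positive. Substitution gives
$$\langle A_a,r\rangle=\lambda,\qquad\big(\langle C_i,r\rangle\big)_{i\le k}=\lambda\mathbf 1+\epsilon_1\big(b^0+\alpha_Sb^1-Kz^S\big).$$
Thus (1) holds for the drivers and gates, and the gates outside $S$ have positive slack.

Let $\Gamma$ be the Gram matrix of the drivers, the gates and $T_{1j},T_{2j},T_{3j}$. It depends neither on $j$ nor on the stored coordinates, and it is positive definite for small $\xi$. We have
$$\langle T_{cj},r\rangle=\lambda+\lambda\,a_{cj}(l)+\epsilon_1\langle u_c,M^{-1}(b^0-\mathbf 1)\rangle-(\Gamma z)_{T_{cj}} .$$
Choose $a_{cj}(l)$ to make this equal to $\lambda$. The chosen value is $O(\epsilon_1)$, and different pairs $(j,l)$ use different coordinates. For $j'\ne j$,
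$$\langle T_{cj'},r\rangle=\lambda\langle g_j,g_{j'}\rangle+O(\epsilon_1),$$
so these atoms have slack above $\lambda/2$. The prescribed vector is therefore the unique code of $x_{jl}$.

**Reading a label.** Move from $x_{jl}$ to $x_{jli}$. The atom $T_{3j}$ is orthogonal to this displacement and to all other active atoms, so its coefficient does not change. The other strict inequalities in (1) have margins that do not vanish as $\epsilon_2\to0$. For small $\epsilon_2$, the support is therefore unchanged and the code is still unique.

Solving the linear system on that support shows that $Z$ changes by $\epsilon_2R_{S,i}$. The number $R_{S,i}$ does not depend on $\epsilon_1$, $\epsilon_2$ or the stored coordinates, and it is continuous in $\xi$. At $\xi=0$ the table atoms decouple. Eliminating the drivers then gives
$$R_{S,i}=\mathbf 1^T(\kappa^2K_{SS}+\mu\mathbf 1\mathbf 1^T)^{-1}f_i\quad(i\in S),\qquad R_{S,i}=0\quad(i\notin S).$$
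For $K=I$, the first expression equals $1/(\kappa^2+\mu|S|)\ge1/k$. So we may choose $K$, and then $\xi$, such that $R_{S,i}-\frac1{2k}$ is positive for $i\in S$ and negative otherwise.

Define the linear functional $G(z)=Z-\sum_jz_{T_{3j}}$. At $x_{jli}$ it equals $\epsilon_2(R_{S,i}-\frac1{2k})$, which has sign $y_{jli}$.

**Making the labels robust.** Define $F(z)=\sum_{a\le q}z_{A_a}-\sum_{a>q}z_{A_a}$. Fix $x'=x_{jli}$ and $y=y_{jli}$. We claim that every code $z$ of $x'+v$ satisfies
$$yF(z)\ge0.08\sqrt{2q}\,\|v\|^2/\nu\qquad\text{whenever }\|v-y\nu e\|\le\nu. \tag{9}$$

Only the gates have a component along $e_1$. So (2) gives $|Z|\le\|v\|/\sqrt\mu+O(\epsilon_1)$. Let $\tilde v$ be the driver part of $v-tZe_0$. Since $t\le\sqrt\mu/10$, for small $\epsilon_1$ we have
$$\|\tilde v\|\le1.1\|v\|+h/100 .$$
By (1), $z_{A_a}$ is the soft-thresholding of $\lambda+h+\tilde v_a$ at level $\lambda$. It differs from $h+\tilde v_a$ by at most
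$$(-h-\tilde v_a)_+\le\tilde v_a^2/(4h).$$
If $\|\tilde v\|\le h$, all these errors vanish. Otherwise $\|\tilde v\|\le\frac{10}9\|v\|$, and the errors sum to at most $0.42\sqrt{2q}\|v\|^2/\nu$.

Without the errors, $yF(z)$ equals $\sqrt{2q}\,y\langle e,v\rangle$. The condition on $v$ in (9) says that $y\langle e,v\rangle\ge\|v\|^2/(2\nu)$. This proves (9).

Near $v=0$, every code has $yG>0$, by uniqueness at $x'$. On the rest of the ball, $yF$ is bounded away from zero and $G$ is bounded. So the classifier $\langle w,z\rangle=F(z)+\omega G(z)$ has positive robust margin at $(x'+y\nu e,y)$ for small $\omega$.

**The gap.** Consider $x'+y\nu e$ in the limit $\epsilon_1,\epsilon_2\to0$. Its code is supported on $q$ of the drivers, and the other $q$ drivers have slack $\nu/(4\sqrt{2q})$. Hence $\langle e_0,r\rangle=\lambda\sqrt{2q}-\nu/8$, and every gate has slack
$$t\nu/8=\nu\eta/(160\sqrt s).$$
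All table atoms with $j'\neq j$ have slack above $\lambda/2\ge\tau$.

By continuity of the residual, if $\tau\le\nu\eta/(200\sqrt s)$, then only the drivers and three table atoms can have slack below $\tau$. In the other case we also count the gates, for a total of at most $2q+3+\lfloor s/2\rfloor\le s$. In both cases $\tau_s\ge\tau$. ∎

### B.3 Lower bounds on $m_{\rm rob}$

Draw $y\in\{\pm1\}^N$ uniformly. Give the first example of Lemma 4.3 probability $1-4\epsilon$, and each other example probability $4\epsilon/(N-1)$. Every resulting distribution is in $\mathcal P$.

If index $\iota$ is absent from the sample, then the learner's prediction at $x_\iota$ is independent of $y_\iota$. A wrong prediction there is a robust error. The expected robust error is therefore at least
$$2\epsilon\Big(1-\frac{4\epsilon m}{N-1}\Big),$$
which exceeds $\epsilon$ when $m<(N-1)/(8\epsilon)$. This proves the lower bounds in Theorem 4.1(a,b). ∎

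## C Lower Bound for Robust ERM

### C.1 Linear programs that read bits

Fix numbers $\alpha_{jl}\in(-1,1)$ for $j\in[J]$ and $l\in[n]$. The variables are $X=(\pi,u,\beta)\in\mathbb R^n\times\mathbb R^n\times\mathbb R$. Put
$$\Phi_i(u)=\sum_{k=2}^i4^{1-k}(1-2u_k).$$
For $(j,l,i)\in[J]\times[n]\times[n]$, the system $\mathrm{LP}_{jli}$ consists of four groups of inequalities:

- *common:* $\pi\ge0$, $\ \mathbf 1^T\pi\le1$, and $u_{k+1}\le1\pm2u_k$ for $k<n$;
- *address $j$:* $u_1=\sum_{l'}\alpha_{jl'}\pi_{l'}$, written as two inequalities, and $\beta\le\sum_{l'}\alpha_{jl'}^2\pi_{l'}$;
- *address $l$:* $\pi_l\ge1$;
- *address $i$:* $\Phi_i(u)+4^{-i}\le\beta$.

Together, all these systems use at most $5n+3J$ inequalities.

**Lemma C.1.** *The numbers $\alpha_{jl}$ can be chosen so that any prescribed subset of the $Jn^2$ systems is feasible and the others are infeasible.*

*Proof.* The constraints force $\pi=f_l$, and hence $u_1=\alpha:=\alpha_{jl}$ and $\beta\le\alpha^2$. Let $W_i(\alpha)$ be the minimum of $\Phi_i(u)$ subject to $u_1=\alpha$ and $u_{k+1}\le\phi(u_k)$. Then $W_1=0$, and
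$$W_i(\alpha)=\min_{u\le\phi(\alpha)}\tfrac14\big(1-2u+W_{i-1}(u)\big).$$
If $W_{i-1}$ is 2-Lipschitz, then the function being minimized is nonincreasing and 1-Lipschitz. Its minimum is attained at $u=\phi(\alpha)$, and $W_i$ is again 2-Lipschitz. By induction, the orbit of $\alpha$ attains $W_i(\alpha)$.

Along this orbit, $4u_k^2=(1-u_{k+1})^2$. Iterating this identity gives $\alpha^2=\Phi_i(u)+4^{1-i}u_i^2$. The system is therefore feasible exactly when $|u_i|\ge1/2$, that is, when the $i$-th iterate $\phi^i(\alpha)$ is nonpositive. The signs of $\phi(\alpha),\dots,\phi^n(\alpha)$ can be prescribed freely. ∎

### C.2 Proof of Lemma 5.2

The inputs are indexed by $(j,l,i)$, so $N=Jn^2\ge c\,d^2p$. Choose the $\alpha_{jl}$ so that $\mathrm{LP}_{jli}$ is infeasible exactly on $Q$. Set
$$q=\lceil4s/\eta\rceil,\qquad\tau_0=\frac{\nu}{4\sqrt q}>\frac\nu9\sqrt{\frac\eta s}>\tau .$$
We choose small positive $\epsilon_1$, $\xi$ and $\epsilon_2$, in this order.

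**The dictionary.** We use the following orthogonal blocks, of total dimension $q+6n+2\le d$:

- a block spanned by orthonormal drivers $A_1,\dots,A_q$, with $e_0=q^{-1/2}\sum_aA_a$;
- a line spanned by an atom $O$;
- three copies of $\mathbb R^n$, which hold the *address atoms* $P_j=g_j$, $P_l'=g_l$ and $P_i''=g_i$, respectively;
- a lock block $\mathbb R^n$;
- a block $\mathbb R^{2n+1}$ for the variables $X$.

Each *gate* has the form
$$(1-\epsilon_2)\,q^{-1/2}e_0+\kappa g+\xi o .$$
Here $g$ is one of $g_1,\dots,g_p$, placed in the lock block and distinct for each gate, and $\kappa>0$ normalizes the atom.

The first $2n$ gates are *locks*. They use $g_1,\dots,g_{2n}$ and have $o=0$. There is one further gate for each inequality $\langle a,X\rangle\le b$. For a common inequality, it has
$$o=a-(\epsilon_1b/\lambda)\,O .$$
For an inequality that belongs to an address with atom $P$, we add $P-O$ to this vector.

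This uses at most $q+1+4J+9n\le p$ atoms. Add unused address atoms to reach $p$.

In the limit $\xi=\epsilon_2=0$, the Gram matrix minus $I$ is a sum of two matrices. One has entries in $\{0,1/q\}$. The other comes from the vectors $g$, and its quadratic form is at most $\eta/2$ in absolute value on $s$-sparse unit vectors. The limiting RIP constant is thus at most $s/q+\eta/2\le3\eta/4$. So $D\in\mathcal D$ for small $\xi$ and $\epsilon_2$.

**The inputs.** Write $\bar P=P_j+P_l'+P_i''$ and
$$x_{jli}=(\lambda-\tau_0)\sum_aA_a+(\lambda+\tfrac12)O+2\lambda\bar P .$$
By (4), this point lies in the unit ball. Its code has coefficient $1/2$ on $O$, coefficient $\lambda$ on the three selected address atoms, and zeros elsewhere. Indeed, the drivers have slack $\tau_0$, the gates have slack arbitrarily close to $\tau_0$, and the other address atoms have slack above $\lambda/2$. In particular, $\tau_s(x_{jli})\ge\tau$.

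Consider the functional
$$F(z)=w_0z_O-\sum_az_{A_a},\qquad \frac{w_0}2=\frac{3\nu\sqrt q}4-\frac\nu{10\sqrt q}.$$
By (4), $w_0^2\le0.1$.

**Feasible systems give attacks.** Let $X$ solve $\mathrm{LP}_{jli}$, and put
$$r^*=\lambda\Big(\sum_aA_a+O+\bar P\Big)+\epsilon_1X .$$
An inequality of this system has $\langle o,r^*\rangle=\epsilon_1(\langle a,X\rangle-b)\le0$. An inequality of any other address has $\langle o,r^*\rangle\le-\lambda/2+O(\epsilon_1)<0$. For small $\xi$, every gate therefore has correlation in $(0,\lambda)$ with $r^*$.

Let $z^*$ agree with the clean code, except that every driver has coefficient $(3\nu/4-\epsilon_1\|X\|)/\sqrt q$. By (1), $z^*$ is a code of $r^*+Dz^*$. It is unique because the tight atoms are orthonormal. Moreover,
$$r^*+Dz^*-x_{jli}=(\nu-\epsilon_1\|X\|)\,e_0+\epsilon_1X$$
has norm at most $\nu$, and
$$F(z^*)=-\frac{\nu}{10\sqrt q}+O(\epsilon_1). \tag{10}$$

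**Infeasible systems give robustness.** Let $\|v\|\le\nu\le\lambda/2$. Let $z$ be any code of $x_{jli}+v$, with residual $r$. By (2), the unselected address atoms stay inactive. The drivers and gates had positive correlation with the clean residual, so their coefficients are nonnegative.

Since $\|z\|_1\le2/\lambda$, condition (1) gives
$$z_O=\tfrac12+\langle O,v\rangle+O(\xi),\qquad z_{A_a}\le\big(\langle A_a,v\rangle-\tau_0\big)_+ . \tag{11}$$
Likewise, each selected address atom has coefficient at least $\lambda-\nu-O(\xi)>0$. Thus $O$ and the selected address atoms have correlation exactly $\lambda$ with $r$.

Suppose that all $q$ drivers are active. Then $\langle e_0,r\rangle=\lambda\sqrt q$, so every gate satisfies
$$\kappa\langle g,r\rangle+\xi\langle o,r\rangle\le\epsilon_2\lambda .$$
The vectors $g$ of the locks positively span their block. Hence the lock component of $r$ is $O(\epsilon_2)$. The variable component of $r$, divided by $\epsilon_1$, then satisfies $\mathrm{LP}_{jli}$ up to errors $O(\epsilon_2/(\xi\epsilon_1))$. By Farkas' lemma, an infeasible system stays infeasible under sufficiently small errors. For small $\epsilon_2$, this is a contradiction.

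So the number $k$ of active drivers is at most $q-1$. By (11) and Cauchy–Schwarz,
$$F(z)\ge\frac{w_0}2-\big(\nu\sqrt{k+0.1}-k\tau_0\big)-O(\xi).$$
The bracket is increasing in $k$ on $[0,q-1]$. Since $\sqrt{q-0.9}\le\sqrt q-0.45/\sqrt q$, it is at most $3\nu\sqrt q/4-\nu/(5\sqrt q)$. Therefore
$$F(z)\ge\frac\nu{10\sqrt q}-O(\xi). \tag{12}$$

Finally, set $\langle w,z\rangle=(20\sqrt q/\nu)F(z)$. Then (10) and (12) give the two claimed robust margins. The clean margin is $15q-2\ge1$, and $\|w\|\le21q/\nu\le105s/(\eta\nu)$. ∎

### C.3 The remaining lower bounds

Label all $N$ inputs of Lemma 5.2 by $+1$. Taking $Q$ to be the full set shows that every distribution on them belongs to $\mathcal P$.

For Theorem 4.1(c), use the probabilities of Section B.3. Consider the robust ERM that takes $Q$ to be the set of sampled inputs. It makes a robust error on every unseen input, so its expected robust error is at least $4\epsilon\big(1-4\epsilon m/(N-1)\big)$. This exceeds $\epsilon$ for $m<(N-1)/(8\epsilon)$.

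For Theorem 5.1(c), use the uniform distribution. The robust ramp loss is the indicator of the complement of $Q$. The supremum of $\tilde R-\tilde R_S$ over $Q$ is therefore the total variation distance between the uniform and empirical distributions. Its expectation is
$$\frac N{2m}\,\mathbb E\big|\mathrm{Bin}(m,1/N)-m/N\big|\ \ge\ c\min\big\{1,\sqrt{N/m}\big\},$$
by the standard estimate for the mean absolute deviation of a binomial variable. Since $N\ge c\,d^2p$, the proof is complete. ∎
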